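# Resolvents on Multi-Scale Graphs: A Short Proof of Coarse-Graining Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the connectivity inside the clusters of a graph grows, the resolvent of its Laplacian approaches that of the graph in which each cluster is a single node. This theorem of Koke, Saroha, Shen, Eisenberger and Cremers underlies the multi-scale consistency of their ResolvNet architecture. Its original proof is a perturbation argument in several stages. We derive it from one orthogonality relation and two lines of inequalities. The resulting bound is explicit, does not depend on the size of the graph, and holds without any separation of scales.

## 1 Introduction

One object can often be described by many graphs. A molecule may be resolved into atoms or into groups of atoms, and a social network into users or into communities. A graph neural network should produce similar features from such descriptions.

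Koke et al. (2023) achieve this by propagating features with the resolvent of the graph Laplacian. Their guarantees rest on their Theorem 3.3, which compares the resolvent on a graph with the resolvent on its coarse-grained version. It bounds the difference by the ratio of the two connectivity scales in the graph.

It is natural to prove such a statement by treating the weak edges as a perturbation of the strong ones. One then has to construct auxiliary inverses, bound them and compare them. We avoid these steps by estimating the error on a single signal. This error is orthogonal to all cluster-wise constant signals in two energy inner products at once, and each of the two supplies one line of the proof.

**Contributions:** We give a short, self-contained proof of the resolvent convergence theorem with an explicit constant (Theorem 3.2, proved in Appendix A). Nothing else in the paper is needed for that proof. As complements, we show that neither term of the bound can be dropped, and we record what it gives for entire networks.

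## 2 Multi-Scale Graphs and their Coarse-Graining

### 2.1 Multi-Scale Graphs

Koke et al. (2023) consider two ways in which clusters become strongly connected.

**Example I. Large Weights:** The graph is fixed, and the weights of the edges inside the clusters grow.

**Example II. Many Connections:** All weights equal one, and the clusters are cliques of growing size. To cover this case, constants must not depend on the number of nodes.

**Exact Definition:** Let $G$ be a finite graph with symmetric edge weights $W_{ij}\ge0$ and node weights $\mu_i>0$. Signals are real functions on the nodes. Their norms, and the norms of operators, refer to the inner product $\langle x,y\rangle=\sum_i\mu_ix_iy_i$. The Laplacian is
$$(\Delta x)_i=\frac1{\mu_i}\sum_jW_{ij}(x_i-x_j),\qquad\text{so that}\qquad \langle x,\Delta y\rangle=\frac12\sum_{i,j}W_{ij}(x_i-x_j)(y_i-y_j).$$
The second formula shows that a Laplacian is self-adjoint and positive semi-definite. It also shows that its kernel consists of the signals that are constant on each connected component.

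**Definition 2.1.** Split the edges into two classes, $W=W_{\rm reg}+W_{\rm high}$. The corresponding graphs $G_{\rm reg}$ and $G_{\rm high}$ keep all nodes and node weights, so $\Delta=\Delta_{\rm reg}+\Delta_{\rm high}$. Assume $\Delta_{\rm high}\neq0$. We write $\lambda_1$ for the smallest non-zero eigenvalue of $\Delta_{\rm high}$, and $\lambda_{\max}$ for the largest eigenvalue of $\Delta_{\rm reg}$. The graph is *multi-scale* if $\lambda_1>\lambda_{\max}$.

### 2.2 The Coarse-Grained Graph

**Definition 2.2.** A *cluster* is a connected component of $G_{\rm high}$, possibly a single node. The coarse-grained graph $\underline G$ has the clusters as its nodes, with weights
$$\underline\mu_C=\sum_{i\in C}\mu_i,\qquad \underline W_{CD}=\sum_{i\in C}\sum_{j\in D}W_{ij}.$$
Its Laplacian is denoted by $\underline\Delta$. The loops $\underline W_{CC}$ do not contribute to it.

## 3 Resolvent Convergence

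### 3.1 The Resolvent Estimate

As in Koke et al. (2023), we fix $z<0$ and set $R_z(\Delta)=(\Delta-z)^{-1}$. The resolvents of $\Delta$ and $\underline\Delta$ act on different spaces, which are linked by two maps.

**Definition 3.1.** For signals $x$ on $G$ and $u$ on $\underline G$, set
$$(J^\downarrow x)_C=\langle\mathbb 1_C,x\rangle/\underline\mu_C,\qquad J^\uparrow u=\sum_Cu_C\,\mathbb 1_C,$$
where $\mathbb 1_C$ is the indicator of the cluster $C$.

Thus $J^\uparrow$ is an isometry, $J^\downarrow$ is its adjoint, and $J^\downarrow J^\uparrow=Id$. We prove the convergence theorem in the following form.

**Theorem 3.2.** *For every decomposition as in Definition 2.1, multi-scale or not, and every $z<0$,*
$$\left\|R_z(\Delta)-J^\uparrow R_z(\underline\Delta)J^\downarrow\right\|\le\frac{\lambda_{\max}+|z|}{|z|\,\lambda_1}.\tag{1}$$
*In particular, as $\lambda_1\to\infty$, the left-hand side is $\mathcal O(\lambda_{\max}/\lambda_1)$ if $\Delta_{\rm reg}\ne0$ is fixed. More generally, this holds with constant $1/|z|+1/c$ uniformly over all graphs with $\lambda_{\max}\ge c>0$.*

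Both examples are covered, since $\lambda_{\max}\ge2$ in an unweighted graph with a regular edge. Section 3.2 shows that the $\mathcal O$-statement is false without a lower bound on $\lambda_{\max}$.

The proof is in Appendix A. It splits the error on a signal into its cluster averages and the fluctuation around them. One inequality bounds the whole error by the fluctuation, and involves only the regular edges. A second bounds the fluctuation using the spectral gap of the strong edges.

The original proof, which builds on Koke (2023), takes a longer route. It factorizes $R_z(\Delta)$ by the second resolvent formula and shows that the new factor is invertible. It then replaces $R_z(\Delta_{\rm high})$ by a multiple of a spectral projection and applies a perturbation bound for inverses, valid for large $\lambda_1$. Finally it identifies the limit with the coarse resolvent. Koke et al. (2026) again give a proof in several steps. Koke (2026a) treats non-self-adjoint operators by Riesz projections and Neumann series, and Koke (2026b) treats infinite and directed graphs. We do not address these extensions.

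The shortest related argument we know is that of Lenz et al. (2016, Proposition 4.2). For a bounded operator $H\ge0$ and an orthogonal projection $Q$, they show that $(H+tQ+1)^{-1}$ is within $4\|H+1\|^2/(1+t)$ of its limit once $t\ge2\|H+1\|^2$. They invert a block matrix through its Schur complement and estimate the blocks separately. Our proof needs no block inversion, resolvent identity or threshold. It applies directly to $\Delta_{\rm high}$, and its bound is linear in $\lambda_{\max}$, where theirs is quadratic in $\|H+1\|$.

The tools we use are classical. The orthogonality relation is Galerkin orthogonality, and our first inequality is the best-approximation argument of Céa (1964). The second pairs the error with the data, as in Aubin–Nitsche duality (see Ciarlet, 1978). Differences of fine and coarse inverses are also standard in multigrid theory (Hackbusch, 1985). Abstract error bounds of this kind are known for penalty methods (Dostál, 1991) and for large coupling limits, where Brasche & Demuth (2005) use orthogonal projections in the unperturbed energy inner product. Our contribution is the short derivation, which invokes no result from these works.

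### 3.2 Sharpness of the Estimate

The right-hand side of (1) is the sum of $1/\lambda_1$ and $\lambda_{\max}/(|z|\lambda_1)$. Both terms are needed. From now on we write
$$E_z=R_z(\Delta)-J^\uparrow R_z(\underline\Delta)J^\downarrow.$$

**Proposition 3.3.**

*(a) In the setting of Theorem 3.2, $\|E_z\|\ge(\lambda_1+\lambda_{\max}+|z|)^{-1}$.*

*(b) For any prescribed values $\lambda_1>\lambda_{\max}\ge3$, there is a three-node graph with $\|E_{-1}\|\ge\lambda_{\max}/(10\lambda_1)$.*

The proof is in Appendix B. On a multi-scale graph with $\lambda_1\ge|z|$, part (a) gives $\|E_z\|\ge1/(3\lambda_1)$. An estimate $\|E_z\|\le C\lambda_{\max}/\lambda_1$ therefore forces $\lambda_{\max}\ge1/(3C)$. So Theorem 3.2 yields the rate stated by Koke et al. (2023) along every family of multi-scale graphs with $\lambda_1\to\infty$ for which that rate is true.

Appendix C extends the convergence to all complex $z$ outside the spectrum of $\underline\Delta$.

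## 4 Consequences for Multi-Scale Consistency

Inserting (1) into the layer-wise argument of Koke et al. (2023) makes their Theorems 4.1 and 4.2 explicit. A ResolvNet $\Phi$ maps a feature matrix $X=X^0$ to $X^L$ through
$$X^\ell=\mathrm{ReLU}\Big(\sum_{k=a}^KR_z(\Delta)^kX^{\ell-1}\Theta_k^\ell+\mathbb 1\beta_\ell^\top\Big),\tag{2}$$
with $a=0$ (Type-0) or $a=1$ (Type-I). Let $\underline\Phi$ be the network on $\underline G$ with the same parameters. Put $\|X\|^2=\sum_{i,j}\mu_iX_{ij}^2$ and $\mu(G)=\sum_i\mu_i$. Using spectral norms for the weight matrices, define
$$w_\ell=\sum_{k=a}^K|z|^{-k}\|\Theta^\ell_k\|,\qquad w'_\ell=\sum_{k=1}^Kk|z|^{1-k}\|\Theta_k^\ell\|.$$
Starting from $n_0=\|X\|$ and $c_0=0$, set
$$n_\ell=w_\ell n_{\ell-1}+\sqrt{\mu(G)}\,\|\beta_\ell\|_2,\qquad c_\ell=w_\ell c_{\ell-1}+w'_\ell n_{\ell-1}.$$

**Node Level:** Features computed on $G$ are close to those lifted from $\underline G$.

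**Theorem 4.1.** *If the network is of Type-I, or if $X$ is constant on clusters, then*
$$\|\Phi(X)-J^\uparrow\underline\Phi(J^\downarrow X)\|\le c_L\|E_z\|\le c_L\,\frac{\lambda_{\max}+|z|}{|z|\,\lambda_1}.$$

**Graph Level:** The estimate passes to the aggregated features $\Psi(X)_j=\sum_i\mu_i|X_{ij}|$.

**Theorem 4.2.** *Under the same assumptions,*
$$\|\Psi(\Phi(X))-\Psi(\underline\Phi(J^\downarrow X))\|_2\le\sqrt{\mu(G)}\,c_L\|E_z\|.$$

Both proofs are in Appendix D.

## 5 Conclusion

The coarse-grained resolvent is the Galerkin approximation of the original resolvent by cluster-wise constant signals. The strong edges annihilate these signals, so Galerkin orthogonality persists when those edges are deleted. Together with the spectral gap of the clusters, this proves the convergence theorem behind ResolvNet, with a bound that is valid at every scale.

## References

J. Brasche and M. Demuth. Dynkin's formula and large coupling convergence. *Journal of Functional Analysis*, 219, 2005.

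J. Céa. Approximation variationnelle des problèmes aux limites. *Annales de l'Institut Fourier*, 14(2), 1964.

P. G. Ciarlet. *The Finite Element Method for Elliptic Problems*. North-Holland, 1978.

Z. Dostál. On the penalty approximation of quadratic programming problem. *Kybernetika*, 27(2):151–154, 1991.

W. Hackbusch. *Multi-Grid Methods and Applications*. Springer, 1985.

C. Koke. Limitless stability for graph convolutional networks. *ICLR*, 2023.

C. Koke. Large coupling convergence beyond definiteness. arXiv:2601.18055, 2026a.

C. Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026b.

C. Koke, A. Saroha, Y. Shen, M. Eisenberger and D. Cremers. ResolvNet: A graph convolutional network with multi-scale consistency. arXiv:2310.00431, 2023.

C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein and D. Cremers. Graph neural networks are not continuous across graph resolutions. arXiv:2605.31315, 2026.

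D. Lenz, P. Stollmann and G. Stolz. An uncertainty principle and lower bounds for the Dirichlet Laplacian on graphs. arXiv:1606.07476, 2016.

## A Proof of Theorem 3.2

The inequality to be shown is the following.

**Theorem A.1.** *Let $z<0$, let $x$ be a signal, and set $e=R_z(\Delta)x-J^\uparrow R_z(\underline\Delta)J^\downarrow x$. Then*
$$|z|\,\lambda_1\|e\|\le(\lambda_{\max}+|z|)\,\|x\|.$$

*Proof.* Write $T=\Delta-z$ and $B=\Delta_{\rm reg}-z$. Then $T=B+\Delta_{\rm high}$, and $B$ is self-adjoint with spectrum in $[\,|z|,\lambda_{\max}+|z|\,]$. Let $V=\operatorname{Ran}J^\uparrow=\ker\Delta_{\rm high}$ be the space of cluster-wise constant signals.

By the definitions,
$$(J^\downarrow\Delta J^\uparrow u)_C=\frac1{\underline\mu_C}\sum_D\sum_{i\in C,\,j\in D}W_{ij}(u_C-u_D)=(\underline\Delta u)_C.$$
Hence $J^\downarrow TJ^\uparrow=\underline\Delta-z$, and so $J^\downarrow Te=J^\downarrow x-J^\downarrow x=0$. This says that $Te\perp V$. Since $\Delta_{\rm high}e\perp V$ as well, we have
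$$\langle v,Te\rangle=\langle v,Be\rangle=0\qquad\text{for all }v\in V.\tag{3}$$

Split $e=p+q$ with $p\in V$ and $q\perp V$. Then
$$|z|\,\|e\|^2\le\langle e,Be\rangle+\langle p,Bp\rangle=\langle q,Bq\rangle\le(\lambda_{\max}+|z|)\,\|q\|^2,\tag{4}$$
$$\lambda_1\|q\|^2\le\langle e,\Delta_{\rm high}e\rangle\le\langle e,Te\rangle=\langle R_z(\Delta)x,Te\rangle=\langle x,e\rangle.\tag{5}$$
The equality in (4) follows by expanding $q=e-p$ and using (3) with $v=p$. In (5), the first inequality holds because $q$ is the component of $e$ orthogonal to $\ker\Delta_{\rm high}$. The first equality is (3) with $v=R_z(\Delta)x-e\in V$, and the second is the self-adjointness of $T$.

Together, (4) and (5) give $|z|\lambda_1\|e\|^2\le(\lambda_{\max}+|z|)\|x\|\|e\|$. ∎

This is (1). For $\lambda_{\max}>0$, the right-hand side of (1) equals $(1/|z|+1/\lambda_{\max})\,\lambda_{\max}/\lambda_1$, which gives the remaining assertions of Theorem 3.2.

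## B Proof of Proposition 3.3

We keep the notation of Appendix A.

(a) Let $y$ be a unit eigenvector of $\Delta_{\rm high}$ with eigenvalue $\lambda_1$. Then $y\perp V$, so $J^\downarrow y=0$ and $E_zy=T^{-1}y$. Therefore
$$1=\langle Ty,E_zy\rangle\le(\lambda_1+\lambda_{\max}+|z|)\,\|E_z\|.$$

(b) Take $z=-1$ and a path on three nodes with node weights $(m,1,m)$, where $m\ge2$. Give it a strong edge $W_{12}=h$ and a regular edge $W_{23}=m$. Then $\lambda_{\max}=m+1$ and $\lambda_1=h(1+1/m)$, so all prescribed values occur.

Let $y=(-1-2/m,\,2,\,1)$. The numbers $\mu_i(By)_i$ are $(-m-2,\,m+2,\,0)$, and they sum to zero on each cluster. Hence $J^\downarrow Ty=J^\downarrow By=0$, so $E_{-1}Ty=y$.

The operator $E_{-1}$ is self-adjoint, and it is positive semi-definite by (5). Thus $\|E_{-1}x\|^2\le\|E_{-1}\|\langle x,E_{-1}x\rangle$ for all $x$. Taking $x=Ty$ and using $\|y\|^2\ge2\lambda_{\max}$, we get
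$$\frac1{\|E_{-1}\|}\le\frac{\langle y,Ty\rangle}{\|y\|^2}=1+\frac{h(3+2/m)^2+m}{\|y\|^2}\le\frac32+\frac{8\lambda_1}{\lambda_{\max}}\le\frac{10\lambda_1}{\lambda_{\max}}.\qquad∎$$

## C Other Spectral Parameters

ResolvNet and the original proof use only $z<0$. A standard resolvent computation transfers the estimate to other values. Signals are complex in this appendix, which does not change the norm of $E_{-1}$.

**Corollary C.1.** *Let $z\in\mathbb C\setminus\sigma(\underline\Delta)$ and $\kappa=1+|z+1|/\operatorname{dist}(z,\sigma(\underline\Delta))$. If $\lambda_1\ge2\kappa|z+1|(\lambda_{\max}+1)$, then $z\notin\sigma(\Delta)$ and*
$$\|E_z\|\le2\kappa^2(\lambda_{\max}+1)/\lambda_1.$$

*Proof.* Put $s=z+1$, $S_z=J^\uparrow R_z(\underline\Delta)J^\downarrow$ and $F=Id+sS_z$, so that $\|F\|\le\kappa$. The first resolvent identity on $\underline G$ gives $S_{-1}F=S_z$. Hence $R_{-1}(\Delta)F=S_z+E_{-1}F$, and
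$$(\Delta-z)R_{-1}(\Delta)F=F-sR_{-1}(\Delta)F=Id-sE_{-1}F.$$
By (1) and the hypothesis, $\|sE_{-1}F\|\le1/2$. The right-hand side therefore has an inverse $U$ with $\|U\|\le2$. Thus $\Delta-z$ is invertible and $R_z(\Delta)=(S_z+E_{-1}F)U$. Subtracting $S_z=S_z(Id-sE_{-1}F)U$ yields $E_z=FE_{-1}FU$. Now apply (1) to $E_{-1}$. ∎

## D Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* Write $R=R_z(\Delta)$ and $S=J^\uparrow R_z(\underline\Delta)J^\downarrow$. Both have norm at most $1/|z|$, so telescoping gives $\|R^k-S^k\|\le k|z|^{1-k}\|E_z\|$.

Let $\underline X^\ell$ be the features of $\underline\Phi$ on the input $J^\downarrow X$. Set $Y^0=X$ and $Y^\ell=J^\uparrow\underline X^\ell$ for $\ell\ge1$. The map $J^\uparrow$ commutes with ReLU and preserves constant signals, and $S^k=J^\uparrow R_z(\underline\Delta)^kJ^\downarrow$ for $k\ge1$. Hence the $Y^\ell$ satisfy (2) with $S$ in place of $R$. For Type-0 networks, the term $k=0$ in the first layer uses the assumption $J^\uparrow J^\downarrow X=X$.

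ReLU is 1-Lipschitz and fixes zero. It follows that $\|X^\ell\|\le n_\ell$ and
$$\|X^\ell-Y^\ell\|\le w_\ell\|X^{\ell-1}-Y^{\ell-1}\|+w'_\ell n_{\ell-1}\|E_z\|.$$
Induction gives $\|X^L-Y^L\|\le c_L\|E_z\|$, and (1) gives the second inequality. ∎

*Proof of Theorem 4.2.* The definition of $\underline\mu$ gives $\Psi(\underline X^L)=\Psi(Y^L)$. By the reverse triangle inequality and Cauchy–Schwarz in each column,
$$\|\Psi(X^L)-\Psi(Y^L)\|_2\le\sqrt{\mu(G)}\,\|X^L-Y^L\|.$$
Theorem 4.1 bounds the right-hand side. ∎
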